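\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\title{Sensitivity analysis of discontinuous models\\ from one i.i.d.\ sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate a Sobol' index of order $d$ from one i.i.d.\ sample when the regression function is
only piecewise $\alpha$-H\"older, with unknown jumps across unknown and possibly fractal
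interfaces. Let $\kappa_2$ and $\kappa_3$ be the codimensions of the sets where two and three
pieces meet, and let $\theta=\min(2\alpha,\alpha+\kappa_2,\kappa_3)$. We construct an estimator
that is asymptotically normal and efficient whenever $\theta>d/2$. When $\theta<d/2$, we prove that
the minimax risk is $n^{-\theta/d+o(1)}$. For one Lipschitz interface, the critical smoothness is
$\max(d/4,d/2-1)$. The estimator never decides on which side of an interface a point lies: it uses
two local fits, one from each side.
\end{abstract}

\section{Introduction}

Let $Y=G(V_1,\dots,V_p)$ be the real output of a model with random inputs, and let $X$ collect $d$
of these inputs. The share of the variance of $Y$ explained by $X$ is the closed Sobol' index
\cite{sobol}
\[
S^X=\frac{T-\E[Y]^2}{\Var(Y)},\qquad T=\E[m(X)^2],\qquad m(x)=\E[Y|X=x].
\]
We wish to estimate it at rate $\sqrt n$, with minimal asymptotic variance, from $n$ independent
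copies of $(X,Y)$. Two families of methods achieve this in arbitrary dimension.

\medskip

The first family inserts an estimator of $m$ into the efficient influence function of $T$, as
proposed by Doksum and Samarov \cite{DS}. Our starting point is the main theorem of Da Veiga,
Gamboa, Klein, Lagnoux and Prieur \cite[Theorem 4.1]{source}. With high-order mirror kernels, they
obtain an efficient central limit theorem when $m$ and the density of $X$ are $\alpha$-H\"older on
$[0,1]^d$, the density is bounded below, and $\alpha>d/2$. Dette and Han \cite[Theorem 2.4]{DH}
allow any cross-fitted estimator of $m$ that is consistent in $L^4$ and has $L^2$ error
$o_\P(n^{-1/4})$.

\medskip

The second family was developed for a class of functionals that includes
$\E[\Var(Y|X)]=\E[Y^2]-T$. It consists of higher-order influence functions \cite{RLTV,LMNR} and
double cross-fitting \cite{NR,MBKW}. These estimators are efficient when $m$ is $\alpha$-H\"older
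with $\alpha>d/4$ and the density is merely bounded above and below. The value $d/4$ cannot be
lowered \cite{RTLV}.

\medskip

Many models switch between regimes: a dike overflows, a structure buckles, a mixture ignites. The
function $m$ may then jump across an unknown interface, and neither theory applies. In dimension
$d\ge3$, one Lipschitz interface between two constant values already gives the first family a
worst-case bias much larger than $n^{-1/2}$, whatever the estimator of $m$. The same holds for the
truncation bias of series methods, whatever the basis (Proposition \ref{prop:fail}).

\medskip

We show that the efficient central limit theorem nevertheless holds for piecewise H\"older
functions, and we find how far it extends. The answer is governed by
\begin{equation}\label{eq:theta}
\theta=\min(2\alpha,\ \alpha+\kappa_2,\ \kappa_3),
\end{equation}
where $\kappa_2$ and $\kappa_3$ are the codimensions of the sets where two and three pieces meet.
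Efficient estimation is possible if $\theta>d/2$, and the rate $\sqrt n$ is unattainable if
$\theta<d/2$. Three consequences are worth stating now.
\begin{itemize}
\item With one Lipschitz interface, the threshold is $\alpha=\max(d/4,d/2-1)$. Up to dimension
four, the jump therefore costs no smoothness at all.
\item Under the condition $\alpha>d/2$ of \cite{source}, and even for $\alpha=d/2$, the function
$m$ may jump between any two pieces that satisfy a corkscrew condition, and the density need not be
continuous.
\item If three pieces may meet in codimension two, no value of $\alpha$ restores the rate $\sqrt n$
in dimension $d\ge5$.
\end{itemize}
The term $2\alpha$ in \eqref{eq:theta} is the familiar one, and with a single piece our central
limit theorem reduces to the known result for $\alpha>d/4$. The contribution of this paper lies in
the other two terms, which to our knowledge are new.

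\medskip

Our estimator has the double cross-fit form of Newey and Robins \cite{NR}, with local polynomials as
in \cite{MBKW}. Its bias is the integral of a product of two pointwise biases. The new idea is to
make the two fits disagree on purpose near an interface, so that at each point one of them is right.
To choose the fits we use classical tools: comparison across scales \cite{Lepski}, one-sided windows
\cite{MO} and medians over blocks \cite{NY}. It is known in image analysis that the area of a set
can be easier to estimate than the set itself \cite{KT}. Our lower bounds use priors with matching
moments \cite{LNS}. Aronow and Lopatto \cite{AP} randomize a rough design density and match about
$\sqrt{\log n}$ moments in a different problem, the estimation of a constant noise variance with a
globally smooth $m$. We use these two devices with different priors.

\medskip

Section \ref{sec:setting} gives the setting and Section \ref{sec:est} the estimator. The central
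limit theorems and their sharpness are stated in Section \ref{sec:clt}. Section \ref{sec:comp}
compares them with earlier methods. All proofs are in Appendix \ref{app}.

\section{Setting}\label{sec:setting}

\subsection{Model and purpose}

We observe independent copies $(X_i,Y_i)_{1\le i\le n}$ of $(X,Y)$, where $X\in\Omega=[0,1]^d$. The
inputs may be dependent. The mean and variance of $Y$ are estimated empirically, so the task is to
estimate $T$. Its efficient influence function in the nonparametric model is \cite{DS}
\[
\psi(x,y)=(2y-m(x))m(x)-T .
\]
As in \cite{source}, an estimator $T_n$ is \emph{asymptotically efficient} if
$T_n-T=n^{-1}\sum_{i\le n}\psi(X_i,Y_i)+o_\P(n^{-1/2})$; see \cite[Lemma 25.23]{vdV}. The same
definition applies to $S^X$ with its own efficient influence function.

\subsection{Notation and assumptions}

Distances in $\R^d$ refer to the supremum norm $|\cdot|$, and
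$B(x,r)=\{y\in\Omega:|y-x|<r\}$. Cubes are parallel to the axes. For $\alpha>0$, let $q$ be the
largest integer strictly below $\alpha$. The class $\mathcal C^\alpha(L)$ consists of the functions
on $\Omega$ whose derivatives of orders $0,\dots,q$ are bounded by $L$, those of order $q$ being
$(\alpha-q)$-H\"older with constant $L$. Fix $L\ge4$, $\rho\in(0,1]$ and
$0<\kappa_2\le\kappa_3\le d$.

\begin{itemize}
\item[$(\mathcal A1)$] $X$ has a density $f$ with $1/L\le f\le L$ on $\Omega$.
\item[$(\mathcal A2)$] $\sigma^2(x)=\Var(Y|X=x)\le L$.
\item[$(\mathcal A3)$] There are a Borel partition of $\Omega$ into \emph{pieces}
$\Omega_1,\dots,\Omega_J$ and functions $m_j\in\mathcal C^\alpha(L)$ such that $m=m_j$ on
$\Omega_j$.
\item[$(\mathcal A4)$] For every $j$, $x\in\Omega_j$ and $r\in(0,1]$, the set $B(x,r)\cap\Omega_j$
contains an open cube of side $\rho r$.
\item[$(\mathcal A5)$] Let $\Gamma_k(r)$ be the set of $x\in\Omega$ such that $B(x,r)$ meets at
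least $k$ pieces. Then $\vol\Gamma_k(r)\le Lr^{\kappa_k}$ for $k=2,3$ and $r\in(0,1]$.
\end{itemize}
We denote by $\mathcal P$ the set of laws satisfying $(\mathcal A1)$--$(\mathcal A5)$.

Assumption $(\mathcal A4)$ is the usual corkscrew condition \cite{JK}. It excludes cusps, but the
pieces may be disconnected and may have fractal boundaries. No lower bound is imposed on the jumps
$m_j-m_{j'}$, which may vanish or change sign. With two pieces, $\Gamma_3(r)$ is empty and one may
take $\kappa_3=d$. With one piece, one may take $\rho=1$ and $\kappa_2=\kappa_3=d$. In particular,
the assumptions of \cite[Theorem 4.1]{source} imply ours, with $\theta=d$ and some $L$.

Our main example is the class $\mathcal P_{\rm Lip}$, defined for $d\ge2$. It consists of the laws
satisfying $(\mathcal A1)$--$(\mathcal A3)$ with $J=2$ and
\[
\Omega_2=\{x=(x',x_d):x_d<\varphi(x')\},
\]
where $\varphi\colon[0,1]^{d-1}\to[1/4,3/4]$ is an unknown $1$-Lipschitz function.

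The positive constants $c$ and $C$ may change from line to line. They depend only on
$(d,\alpha,L,\rho,\kappa_2,\kappa_3)$. Throughout, $n$ exceeds a threshold that depends only on the
same quantities.

\section{Estimation procedure and preliminary results}\label{sec:est}

For any two bounded functions $a_1,a_2$,
\begin{equation}\label{eq:product}
\E\bigl[Y(a_1+a_2)(X)-(a_1a_2)(X)\bigr]=T-\int(a_1-m)(a_2-m)f .
\end{equation}
The estimator of \cite{source} corresponds to $a_1=a_2$. With two pieces, however, the choice
$a_1=m_1$, $a_2=m_2$ makes the integrand vanish everywhere, whatever the partition. We imitate this
choice near the interfaces, and elsewhere we let both functions estimate $m$. The difficulty is to
find windows that lie entirely on one side of an interface when the jump is barely detectable.

\subsection{Local polynomial fits}

Let $\ell=\lceil\log n\rceil$ and $N=\lfloor n/\ell^3\rfloor$. Take disjoint blocks
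$I_1,\dots,I_{\ell^2+2}$ of $N$ indices each. The remaining indices form a set $I_0$ of size
$n_0\ge n(1-3/\ell)$. The blocks $I_k$ with $k\ge3$ are the \emph{pilot} blocks. Let $\mathcal F$ be
generated by the pilot observations and by $(X_i)_{i\in I_1\cup I_2}$.

Let $\mathcal H$ be the set of powers $h$ of $1/2$ with
$(\ell^6/N)^{1/d}\le h\le N^{-1/(2\alpha+d)}$. Its smallest element is $h_0$ and its largest is
$h_1$. Put $e_h=(Nh^d)^{-1/2}$. Then $\mathcal H$ has at most $C\ell$ elements, and
\begin{equation}\label{eq:scales}
h^\alpha\le e_h\le\ell^{-3}\quad(h\in\mathcal H),\qquad e_{h_0}\ge c\ell^{-3},\qquad
e_{h_1}\le Ch_1^\alpha .
\end{equation}

Dyadic cubes are taken half-open, except at the boundary of $\Omega$, so that those of a given side
partition $\Omega$. Let $\delta$ be the largest power of $1/2$ not exceeding $\rho/5$. For a dyadic
cube $Q$ of side $s$, let $Q^*$ be the union of the dyadic cubes of side $s$ at distance zero from
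$Q$. Let $\mathcal N(Q)$ be the set of dyadic cubes of side $\delta s$ contained in $Q^*$.

For a dyadic cube $R$ of side $s$ and centre $o_R$, let $z_R(x)$ be the vector of monomials of
degree at most $q$ in $(x-o_R)/s$. The least squares polynomial on $R$ computed from block $k$ is
$\widehat\pi_{R,k}(x)=\sum_{i\in I_k}w_{R,i}(x)Y_i$, where
\[
w_{R,i}(x)=\frac{\ind_R(X_i)}{Ns^d}\,z_R(x)^\top H_{R,k}^{-1}z_R(X_i),\qquad
H_{R,k}=\frac1{Ns^d}\sum_{i\in I_k}\ind_R(X_i)z_R(X_i)z_R(X_i)^\top .
\]
The weights are set to zero if $H_{R,k}$ is singular. The \emph{pilot fit} $\widetilde\pi_R$ is the
polynomial whose coefficients in the basis $z_R$ are the coordinatewise medians of those of
$\widehat\pi_{R,k}$, $k\ge3$.

\begin{lem}\label{lem:good}
There is an event $\mathcal E\in\mathcal F$ with $\P(\mathcal E^c)\le1/n$ on which the following
holds for every dyadic cube $R$ of side $s\in[\delta^2h_0,h_1]$.

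(i) For $k=1,2$ and $|x-o_R|\le2s/\delta$, the weights $(w_{R,i}(x))_{i\in I_k}$ reproduce
polynomials of degree at most $q$. They satisfy $|w_{R,i}(x)|\le C/(Ns^d)$ and
$\sum_{i\in I_k}|w_{R,i}(x)|\le C$.

(ii) If $R$ is contained in one piece, then $\sup_R|\widetilde\pi_R-m|\le C(Ns^d)^{-1/2}$.
\end{lem}

\subsection{A pair of regression estimators}

Let $Q$ be a dyadic cube of side $h\in\mathcal H$. A cube $R\in\mathcal N(Q)$ is called \emph{flat}
if
\[
\sup_R|\widetilde\pi_U-\widetilde\pi_R|\le\ell e_h\qquad\text{for all }U\in\mathcal N(R).
\]
With the convention $\max\emptyset=0$, set
\[
D(Q)=\max\Bigl\{\sup_Q|\widetilde\pi_R-\widetilde\pi_{R'}|:\ R,R'\in\mathcal N(Q)\text{ flat}\Bigr\}.
\]
The cube $Q$ is \emph{selected} if
\begin{equation}\label{eq:select}
\ell^2e_h\le D(Q)\le\ell^4e_h .
\end{equation}
The lower limit guarantees that a jump is present. The upper limit ensures that this jump is handled
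close to the finest scale at which it can be seen.

Each $x\in\Omega$ now receives two windows $R_1(x)$ and $R_2(x)$. If $x$ lies in a selected cube,
take the smallest such cube $Q$, and let $(R_1(x),R_2(x))$ be a pair of flat cubes attaining $D(Q)$,
with a fixed rule for ties. Otherwise, both windows are the dyadic cube of side $h_0$ containing $x$.
Define $\widehat m_k(x)=\widehat\pi_{R_k(x),k}(x)$ for $k=1,2$, and
\begin{equation}\label{eq:That}
\widehat T_n=\frac1{n_0}\sum_{i\in I_0}
\Bigl[Y_i\bigl(\widehat m_1(X_i)+\widehat m_2(X_i)\bigr)-\widehat m_1(X_i)\widehat m_2(X_i)\Bigr].
\end{equation}
The construction uses $\alpha$ and $\rho$. It does not use $J$, $L$, $\kappa_2$ or $\kappa_3$.

The next lemma is the key step. It concerns the conditional biases
$\beta_k(x)=\E[\widehat m_k(x)|\mathcal F]-m(x)$.

\begin{lem}\label{lem:bias}
On $\mathcal E$, for every $x\in\Omega$,
\begin{align}
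|\beta_k(x)|&\le Ch_0^\alpha+C\ind_{\Gamma_2(3h_1)}(x),\qquad k=1,2,\label{eq:bias1}\\
|\beta_1(x)\beta_2(x)|&\le Ch_0^{2\alpha}+C\ell^8\sum_{h\in\mathcal H}
\Bigl(h^\alpha e_h\ind_{\Gamma_2(3h)}(x)+e_h^2\ind_{\Gamma_3(3h)}(x)\Bigr).\label{eq:bias2}
\end{align}
\end{lem}

\section{Central limit theorems}\label{sec:clt}

Recall that $\theta=\min(2\alpha,\alpha+\kappa_2,\kappa_3)$.

\begin{thm}[Central limit theorem]\label{th:main}
Under $(\mathcal A1)$--$(\mathcal A5)$, one has
$\widehat T_n-T=n^{-1}\sum_{i\le n}\psi(X_i,Y_i)+r_n$, where
\begin{equation}\label{eq:rem}
\E[r_n^2\ind_{\mathcal E}]^{1/2}\le C(n\log n)^{-1/2}+C(\log n)^{18}n^{-\theta/d}.
\end{equation}
Hence, if $\theta>d/2$, the estimator $\widehat T_n$ is asymptotically efficient and
\[
\sqrt n\,(\widehat T_n-T)\xrightarrow[n\to\infty]{\mathcal L}
\mathcal N\bigl(0,\ \Var(m(X)^2)+4\E[m(X)^2\sigma^2(X)]\bigr).
\]
\end{thm}

Let $\widehat S_n=(\widehat T_n-\overline Y^2)/(\overline{Y^2}-\overline Y^2)$, where bars denote
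averages over the whole sample.

\begin{cor}[Sobol' indices]\label{cor:sobol}
Assume $(\mathcal A1)$--$(\mathcal A5)$, $\theta>d/2$, $\E[Y^4]<\infty$ and $\Var(Y)>0$. Then
$\widehat S_n$ is asymptotically efficient and
\[
\sqrt n\,(\widehat S_n-S^X)\xrightarrow[n\to\infty]{\mathcal L}
\mathcal N\Bigl(0,\ \frac{\Var\bigl((1-S^X)(Y-\E[Y])^2-(Y-m(X))^2\bigr)}{\Var(Y)^2}\Bigr).
\]
\end{cor}

\begin{cor}[Two pieces]\label{cor:two}
The estimator $\widehat T_n$ is asymptotically normal and efficient in each of the following cases.

(i) $(\mathcal A1)$--$(\mathcal A4)$ hold with $J\le2$ and $\alpha\ge d/2$.

(ii) The law belongs to $\mathcal P_{\rm Lip}$, $\alpha>\max(d/4,d/2-1)$, and the estimator is built
with $\rho=1/32$.
\end{cor}

None of the three terms in $\theta$ can be improved. For a class of laws $\mathcal Q$, let
$\mathcal R_n(\mathcal Q)=\inf_{T_n}\sup_{\mathcal Q}\E|T_n-T|$, the infimum being over all
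estimators.

\begin{thm}[Sharpness]\label{th:lower}
(i) Let $\kappa_2\le1$ and $\theta<d/2$. If $\rho$ is small enough and $L$ large enough, in terms of
$(d,\alpha,\kappa_2,\kappa_3)$, then
\begin{equation}\label{eq:minimax}
n^{-\theta/d}e^{-C\sqrt{\log n}}\le\mathcal R_n(\mathcal P)\le C(\log n)^{18}n^{-\theta/d}.
\end{equation}
(ii) Let $d\ge2$ and $\alpha<\max(d/4,d/2-1)$, and let $L$ be large enough. Then \eqref{eq:minimax}
holds for $\mathcal P_{\rm Lip}$ with $\theta=\min(2\alpha,\alpha+1)$.
\end{thm}

The condition $\kappa_2\le1$ says that the class allows interfaces of dimension $d-1$ or more. The
lower bounds use only outputs $Y\in\{-1,1\}$, which can be written as functions of $X$ and one
further uniform input. For such outputs $T=S^X(1-\E[Y]^2)+\E[Y]^2$. Since $\E[Y]$ is estimable at
rate $\sqrt n$, the lower bounds also hold for $S^X$.

\begin{rem}
At $\theta=d/2$, the bound \eqref{eq:rem} gives the rate $\sqrt n$ up to logarithms. We do not know
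whether efficiency is attainable there. The powers of $\ell$ in the construction were chosen to keep
the proofs short, and we make no claim about performance at moderate sample sizes.
\end{rem}

\section{Comparison with existing methods}\label{sec:comp}

Let $\mathcal P_0\subset\mathcal P_{\rm Lip}$ consist of the laws with $X$ uniform,
$Y\in\{-1,1\}$ and $m=\frac12\ind_{\Omega_2}$. Here $\alpha$ is arbitrary, so $\widehat T_n$ is
efficient on $\mathcal P_0$ in every dimension. The next proposition shows that the earlier methods
fail on this class. It rests on standard bounds for boundary fragments (see \cite{KT}), and we
include the short proof.

\begin{prop}\label{prop:fail}
Let $d\ge2$.

(i) Let $T_n=n^{-1}\sum_{i\le n}(2Y_i-m_{n,i}(X_i))m_{n,i}(X_i)$, where $m_{n,i}$ is any estimator
of $m$ that does not use observation $i$. Then $T-\E[T_n]\ge cn^{-1/d}$ for some law in
$\mathcal P_0$.

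(ii) For every linear space $\mathcal V\subset L^2(\Omega)$ of dimension at most $n$, some law in
$\mathcal P_0$ satisfies $\dist_{L^2}(m,\mathcal V)^2\ge cn^{-1/d}$.
\end{prop}

\paragraph{Kernel and other one-step methods}
Part (i) covers the two estimators of \cite{source}, with any kernel and bandwidth, as well as all
cross-fitted one-step estimators of $T$. For $d\ge3$, their worst-case bias on $\mathcal P_0$ is of
larger order than $n^{-1/2}$. Under the assumptions of \cite{source}, Theorem \ref{th:main} gives
the same limiting variance as theirs.

\paragraph{Higher-order and double cross-fit methods}
The estimators of \cite{LMNR,NR} use a fixed linear space of dimension less than $n$. Their
truncation bias is the squared distance from $m$ to that space, so part (ii) applies to it. The
analysis of \cite{MBKW} bounds the integral in \eqref{eq:product} by the product of the $L^2$ norms
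of the two biases. Lemma \ref{lem:bias} bounds the product pointwise, and so exploits the fact that
our two biases are large on opposite sides of the interface.

\appendix
\section{Proof of the results}\label{app}

\subsection{Proof of the preliminary results of Section \ref{sec:est}}

\begin{proof}[Proof of Lemma \ref{lem:good}]
There are at most $Cn$ cubes to consider, and each has $Ns^d\ge c\ell^6$. By $(\mathcal A1)$, the
eigenvalues of $\E[H_{R,k}]$ lie in $[c,C]$. Each entry of $H_{R,k}$ is an average of $N$ independent
variables, bounded by $s^{-d}$ and of variance at most $Ls^{-d}$. By Bernstein's inequality, the
eigenvalues of $H_{R,k}$ lie in $[c/2,2C]$ except with probability $Ce^{-c\ell^6}$. In that case we
call block $k$ regular for $R$. The diagonal entry of the constant monomial then shows that $R$
contains at most $CNs^d$ points of the block. Thus (i) holds when blocks $1$ and $2$ are regular for
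all cubes.

Let $R\subset\Omega_j$, and let $\vartheta$ be the coefficient vector, in the basis $z_R$, of the
Taylor polynomial of $m_j$ at $o_R$. Condition on the design of a regular pilot block. The
coefficient vector of $\widehat\pi_{R,k}$ then has mean within $Cs^\alpha$ of $\vartheta$, and
covariance at most $LH_{R,k}^{-1}/(Ns^d)$. Moreover $s^\alpha\le(Ns^d)^{-1/2}$, because $s\le h_1$.
By Chebyshev's inequality, each pilot block gives a vector within $C(Ns^d)^{-1/2}$ of $\vartheta$
with probability at least $3/4$. By Hoeffding's inequality, more than half of the pilot blocks do
so, except with probability $e^{-\ell^2/8}$. The coordinatewise median then satisfies the same
bound, which gives (ii). The total failure probability is at most
$Cn(e^{-c\ell^6}+e^{-\ell^2/8})\le1/n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bias}]
We begin with a consequence of $(\mathcal A4)$:
\begin{equation}\label{eq:cork}
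\text{if $\Omega_j$ meets a dyadic cube $Q$, then $R^*\subset\Omega_j$ for some $R\in\mathcal N(Q)$.}
\end{equation}
Indeed, let $s$ be the side of $Q$ and let $y\in Q\cap\Omega_j$. Then $B(y,s)\subset Q^*$, and
$B(y,s)\cap\Omega_j$ contains an open cube of side $5\delta s$. That cube contains a block of $3^d$
dyadic cubes of side $\delta s$, and we take the middle one.

Work on $\mathcal E$ and fix $x\in\Omega_{j_0}$. Write $R_k=R_k(x)$ and
$\overline m_k=\E[\widehat m_k(x)|\mathcal F]=\sum_{i\in I_k}w_{R_k,i}(x)m(X_i)$. By Lemma
\ref{lem:good}(i), every polynomial $\pi$ of degree at most $q$ satisfies
\begin{equation}\label{eq:repro}
|\overline m_k-\pi(x)|\le C\sup_{R_k}|m-\pi| .
\end{equation}
Taking $\pi=0$ gives $|\beta_k(x)|\le C$.

Let $\pi_j$ be the Taylor polynomial of $m_j$ of degree $q$ at $x$. Then $\pi_{j_0}(x)=m(x)$, and
$|m_j-\pi_j|\le Ch^\alpha$ on $B(x,3h)$. Let $Q_h$ be the dyadic cube of side $h$ containing $x$,
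and let $\|\cdot\|_h$ be the supremum norm on $Q_h$. For $h\in\mathcal H$, the cubes
$R\in\mathcal N(Q_h)$ and $U\in\mathcal N(R)$ lie in $B(x,3h)$ and have side at least $\delta^2h$.
On polynomials of degree at most $q$, the supremum norm over any of them is therefore equivalent to
$\|\cdot\|_h$, and so is $\|\cdot\|_{2h}$. We obtain three facts.
\begin{itemize}
\item[(a)] \emph{If one of these cubes, say $U$, lies in $\Omega_j$, then
$\|\widetilde\pi_U-\pi_j\|_h\le Ce_h$.} This follows from Lemma \ref{lem:good}(ii) and
\eqref{eq:scales}.
\item[(b)] \emph{Every piece that meets $Q_h$ contains a flat cube of $\mathcal N(Q_h)$.} Take $R$
as in \eqref{eq:cork}. By (a), $\sup_R|\widetilde\pi_U-\widetilde\pi_R|\le Ce_h\le\ell e_h$ for all
$U\in\mathcal N(R)$.
\item[(c)] \emph{If $R\in\mathcal N(Q_h)$ is flat and meets $\Omega_j$, then
$\|\widetilde\pi_R-\pi_j\|_h\le C\ell e_h$.} By \eqref{eq:cork} applied to $R$, some
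$U\in\mathcal N(R)$ lies in $\Omega_j$. Now use flatness and (a).
\end{itemize}

\paragraph{Case 1: $x$ lies in a selected cube}
Let $Q_h$ be the smallest one. Applying (c) to every piece that meets $R_k$ gives
$\sup_{R_k}|m-\widetilde\pi_{R_k}|\le C\ell e_h$. Hence, by \eqref{eq:repro},
$|\overline m_k-\widetilde\pi_{R_k}(x)|\le C\ell e_h$. By (b), $\Omega_{j_0}$ contains a flat cube
of $\mathcal N(Q_h)$. Comparing $R_k$ with that cube and using (a), we get
$|\widetilde\pi_{R_k}(x)-m(x)|\le D(Q_h)+Ce_h$. By \eqref{eq:select},
\begin{equation}\label{eq:both}
|\beta_k(x)|\le C\ell^4e_h,\qquad k=1,2 .
\end{equation}
No piece meets both $R_1$ and $R_2$, since otherwise (c) would give
$D(Q_h)\le C\ell e_h<\ell^2e_h$. In particular, $x\in\Gamma_2(3h)$.

If $x\in\Gamma_3(3h)$, then \eqref{eq:bias2} follows from \eqref{eq:both}. Otherwise exactly two
pieces meet $B(x,3h)$. One of them contains $R_1$, the other contains $R_2$, and one of the two is
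$\Omega_{j_0}$. For the index $k$ with $R_k\subset\Omega_{j_0}$, \eqref{eq:repro} with
$\pi=\pi_{j_0}$ gives $|\beta_k(x)|\le Ch^\alpha$. Using \eqref{eq:both} for the other index, we
obtain \eqref{eq:bias2}.

\paragraph{Case 2: $x$ lies in no selected cube}
Now $R_1=R_2=Q_{h_0}$. Let $\mathcal J$ be the set of indices of the pieces that meet $Q_{h_0}$, and
put $\Delta_h=\max_{j,j'\in\mathcal J}\|\pi_j-\pi_{j'}\|_h$. By \eqref{eq:repro} with
$\pi=\pi_{j_0}$,
\[
|\beta_k(x)|\le C(h_0^\alpha+\Delta_{h_0}).
\]
If $\mathcal J$ has one element, this proves \eqref{eq:bias2}. Assume that it has at least two, so
that $x\in\Gamma_2(3h)$ for all $h\in\mathcal H$.

The $\pi_j$ are bounded on $\Omega$, so (c) and \eqref{eq:scales} give
$D(Q_{h_0})\le C<\ell^4e_{h_0}$. Since $Q_{h_0}$ is not selected, $D(Q_{h_0})<\ell^2e_{h_0}$. Let
$h$ be the largest element of $\mathcal H$ with $D(Q_h)<\ell^2e_h$. By (a) and (b),
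$\Delta_{h_0}\le\Delta_h\le D(Q_h)+Ce_h\le C\ell^2e_h$. Therefore
\begin{equation}\label{eq:default}
|\beta_1(x)\beta_2(x)|\le C\ell^4e_h^2 .
\end{equation}
If $h=h_1$, then $e_h\le Ch^\alpha$, and \eqref{eq:bias2} follows.

If $h<h_1$, then $D(Q_{2h})>\ell^4e_{2h}$, because $h$ is maximal and $Q_{2h}$ is not selected.
Suppose that $x\notin\Gamma_3(6h)$. Then only the pieces indexed by $\mathcal J$ meet $B(x,6h)$, and
(c) gives
\[
D(Q_{2h})\le\Delta_{2h}+C\ell e_{2h}\le C\Delta_h+C\ell e_{2h}\le C\ell^2e_{2h},
\]
a contradiction. So $x\in\Gamma_3(6h)$, and \eqref{eq:default} is bounded by the term of index $2h$
in \eqref{eq:bias2}.

Finally, a point $x\notin\Gamma_2(3h_1)$ falls under Case 2 with a single index in $\mathcal J$.
Together with $|\beta_k|\le C$, this proves \eqref{eq:bias1}.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

Write $\varepsilon_i=Y_i-m(X_i)$ and $\langle u,v\rangle=\int uvf$. For $k=1,2$ and $i\in I_k$, put
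$w_i(x)=w_{R_k(x),i}(x)$. These functions are $\mathcal F$-measurable, and
\[
u_k:=\widehat m_k-m=\beta_k+\xi_k,\qquad \xi_k=\sum_{i\in I_k}w_i\varepsilon_i .
\]
Given $\mathcal F$, the $\varepsilon_i$ with $i\in I_1\cup I_2$ are independent and centred, with
variance at most $L$. Expanding \eqref{eq:That} gives
\[
\widehat T_n-T=\frac1{n_0}\sum_{i\in I_0}\bigl(\psi(X_i,Y_i)+W_i\bigr),\qquad
W_i=\varepsilon_i(u_1+u_2)(X_i)-(u_1u_2)(X_i).
\]
Thus $r_n=A_1+A_2-A_3-A_4$, where
\begin{align*}
A_1&=\frac1{n_0}\sum_{i\in I_0}\psi(X_i,Y_i)-\frac1n\sum_{i\le n}\psi(X_i,Y_i),&
A_2&=\frac1{n_0}\sum_{i\in I_0}W_i+\langle u_1,u_2\rangle,\\
A_3&=\langle\xi_1,\beta_2\rangle+\langle\beta_1,\xi_2\rangle+\langle\xi_1,\xi_2\rangle,&
A_4&=\langle\beta_1,\beta_2\rangle .
\end{align*}
We have $\E[A_1^2]=\Var(\psi(X,Y))(1/n_0-1/n)\le C/(n\ell)$. The other terms are bounded on
$\mathcal E$.

By Lemma \ref{lem:good}(i),
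$|w_i(x)|\le C\max_{h\in\mathcal H}(Nh^d)^{-1}\ind_{|x-X_i|\le2h}$. Consequently
\begin{equation}\label{eq:weights}
\sum_{i\in I_k}|w_i(x)|\le C,\qquad |w_i(x)|\le C\ell^{-6},\qquad \int|w_i|f\le\frac{C\ell}N .
\end{equation}
By \eqref{eq:bias1} and $(\mathcal A5)$, we also have
$\int\beta_k^2f\le C(h_0^{2\alpha}+h_1^{\kappa_2})\le Cn^{-c}$.

\paragraph{Study of $A_2$}
Let $v_k(x)=\E[u_k(x)^2|\mathcal F]$. By \eqref{eq:weights}, $v_k\le\beta_k^2+C\ell^{-6}\le C$.
Given all observations outside $I_0$, the $W_i$ are i.i.d.\ with mean $-\langle u_1,u_2\rangle$.
Given $\mathcal F$, the functions $u_1$ and $u_2$ are independent. Hence
\[
\E[A_2^2|\mathcal F]\le\frac C{n_0}\int(v_1+v_2+v_1v_2)f\le\frac C{n\ell^6}.
\]

\paragraph{Study of $A_3$}
By the Cauchy--Schwarz inequality and \eqref{eq:weights},
\[
\E[\langle\xi_1,\beta_2\rangle^2|\mathcal F]\le L\sum_{i\in I_1}\langle w_i,\beta_2\rangle^2
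\le L\sum_{i\in I_1}\int|w_i|f\int|w_i|\beta_2^2f\le\frac{C\ell}{N}\,n^{-c}.
\]
The same bound holds for $\langle\beta_1,\xi_2\rangle$. Next, \eqref{eq:weights} gives
$|\langle w_i,w_j\rangle|\le C\ell^{-5}/N$ and
$\sum_{i\in I_1,j\in I_2}|\langle w_i,w_j\rangle|\le C$. Therefore
\[
\E[\langle\xi_1,\xi_2\rangle^2|\mathcal F]\le L^2\sum_{i\in I_1,j\in I_2}\langle w_i,w_j\rangle^2
\le\frac C{N\ell^5}.
\]
Altogether, $\E[A_3^2|\mathcal F]\le C/(n\ell^2)$.

\paragraph{Study of $A_4$}
By \eqref{eq:bias2} and $(\mathcal A5)$,
\[
|A_4|\le Ch_0^{2\alpha}+C\ell^8\sum_{h\in\mathcal H}\bigl(h^{\alpha+\kappa_2}e_h+h^{\kappa_3}e_h^2\bigr).
\]
The term $h^{\kappa_3}e_h^2=h^{\kappa_3-d}/N$ is largest at $h_0$, where it is at most
$h_0^{\kappa_3}$. Now consider $h^{\alpha+\kappa_2}e_h=N^{-1/2}h^{\alpha+\kappa_2-d/2}$. If
$\alpha+\kappa_2\le d/2$, it is likewise at most $h_0^{\alpha+\kappa_2}$. Otherwise it is largest at
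$h_1$, where it is at most $Cn^{-1/2-c}$. Since $h_0^d\le C\ell^9/n$ and $\theta\le d$, we conclude
that
\[
|A_4|\le C\ell^{18}n^{-\theta/d}+C\ell^9n^{-1/2-c}.
\]

This proves \eqref{eq:rem}. If $\theta>d/2$, then $r_n=o_\P(n^{-1/2})$, because
$\P(\mathcal E^c)\le1/n$. The variable $\psi(X,Y)=2m(X)(Y-m(X))+m(X)^2-T$ is centred and has the
announced variance. The classical central limit theorem ends the proof. \qed

\subsection{Proof of Theorem \ref{th:lower}}

For the upper bounds, project $\widehat T_n$ onto $[0,L^2]$, which contains $T$, and use
\eqref{eq:rem} with $\P(\mathcal E^c)\le1/n$. This applies to $\mathcal P_{\rm Lip}$ as well: the
proof of Corollary \ref{cor:two} below shows that $\mathcal P_{\rm Lip}\subset\mathcal P$ for
$\rho=1/32$, $\kappa_2=1$ and $\kappa_3=d$. We turn to the lower bounds.

\paragraph{Notation}
Let $b\ge9$ be an odd integer, equal to $9$ unless chosen otherwise below. Let
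$K=\lceil\sqrt{\log n}\rceil$, and let $h=b^{-k_0}$ be the largest power of $1/b$ with
$nh^d\le e^{-2K}$. Put $\eta=h^\alpha$. We shall perturb the law on distinct $b$-adic cubes
$B_1,\dots,B_M$ of side $h$, with centres $o_i$.

Fix a smooth $\gamma\colon\R^d\to[0,1]$, equal to $1$ on $[-1/8,1/8]^d$ and supported in
$(-1/4,1/4)^d$. Let $\gamma_i(x)=\gamma((x-o_i)/h)$. The functions $\eta\sum_is_i\gamma_i$ with
$|s_i|\le2$ lie in $\mathcal C^\alpha(L')$, for some $L'$ depending only on $d$ and $\alpha$.

We always take $Y\in\{-1,1\}$, so that $(X,Y)$ has density $g(x,y)=f(x)(1+ym(x))/2$. Outside the
cubes $B_i$, we set $f=1$. On $B_i$, the density depends on a parameter $t\in[1/2,3/2]$. It equals
$t$ on the half of $B_i$ where the first coordinate of $x-o_i$ lies in $(-h/4,h/4)$, and $2-t$ on
the other half. Thus $\int_{B_i}f=h^d$, and $f=t$ on the support of $\gamma_i$. Assumptions
$(\mathcal A1)$ and $(\mathcal A2)$ hold.

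The parameter $t$ ranges over the nodes $t_k=1/2+k/K$, $0\le k\le K$. Let $\Lambda_k$ be their
Lagrange polynomials. For complex $|s|\le1$, one has
$|\Lambda_k(s)|\le(5/2)^KK^K/(k!(K-k)!)$. Summing over $k$ and using Cauchy's formula, we get
\begin{equation}\label{eq:lagr}
\sum_k|\Lambda_k(s)|\le(5e)^K\quad(|s|\le1),\qquad\sum_k|\Lambda_k'(0)|\le(5e)^K .
\end{equation}

\begin{lem}\label{lem:mix}
Let $\Xi$ be a finite set, and let $\mathcal Q$ contain laws of the above form indexed by
$(a_1,\dots,a_M)\in\Xi^M$. Assume that $g$ does not depend on the index outside the cubes. Assume
also that, after translation by $o_i$, the restriction of $g$ to $B_i\times\{-1,1\}$ is a function
$g_{a_i}$ determined by $a_i$ alone. Write $\tau_{a_i}=\int_{B_i}fm^2$. Let $(\omega_a)_{a\in\Xi}$
be real numbers, not all zero, such that
\begin{equation}\label{eq:match}
\sum_a\omega_a\,g_a^{\otimes j}=0,\qquad j=0,\dots,K .
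\end{equation}
Then
\[
\mathcal R_n(\mathcal Q)\ge\frac{M\,|\sum_a\omega_a\tau_a|}{2\sum_a|\omega_a|}-n^{-1/2}.
\]
\end{lem}

\begin{proof}
By \eqref{eq:match} with $j=0$, the positive and negative parts of $\omega$ have the same mass.
Normalize them to probabilities $\nu_\pm$. Draw the $a_i$ independently from $\nu_+$, or
independently from $\nu_-$, and let $\P_\pm$ be the resulting laws of the sample.

Label each observation by the cube it falls in, if any. The law of the labels does not depend on the
$a_i$. Given the labels, $\P_\pm$ factorizes over the cubes and their complement. By
\eqref{eq:match}, the two conditional laws coincide when no cube receives more than $K$ points. The
total variation distance between $\P_+$ and $\P_-$ is therefore at most
\[
M(nh^d)^{K+1}\le n(nh^d)^K\le ne^{-2K^2}\le1/2 .
\]
The prior means $T_\pm$ of $T$ satisfy $|T_+-T_-|=2M|\sum_a\omega_a\tau_a|/\sum_a|\omega_a|$. Every
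estimator satisfies $\E_+|T_n-T_+|+\E_-|T_n-T_-|\ge|T_+-T_-|/2$. Finally, $0\le\tau_a\le h^d$, so
the standard deviation of $T$ under each prior is at most $\sqrt Mh^d\le h^{d/2}\le n^{-1/2}$. The
triangle inequality gives the result.
\end{proof}

We have $h^\theta\ge cn^{-\theta/d}e^{-2K}$, $k_0\le C\log n$ and $\theta<d/2$. It is therefore
enough to build, in each case, a family that satisfies \eqref{eq:match} and
\begin{equation}\label{eq:goal}
\sum_a|\omega_a|\le2(5e)^K,\qquad M\Bigl|\sum_a\omega_a\tau_a\Bigr|\ge\frac{c\,h^\theta}{(k_0+1)^2}.
\end{equation}

\paragraph{Three local values}
Let $0<u<v$, and let $\Xi$ consist of the pairs $a=(t_k,z)$ with $z\in\{0,u,v\}$. Suppose that
$m=m_\circ+z\chi$ on $B_i$. Here $m_\circ$ and $\chi$ are fixed functions of $x-o_i$, their product
is zero, and $\chi$ vanishes outside the support of $\gamma_i$. Put
\[
(\lambda_0,\lambda_u,\lambda_v)=(1-u/v,\,-1,\,u/v),\qquad\omega_{(t_k,z)}=\Lambda_k'(0)\lambda_z .
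\]
Then $\sum_z\lambda_z=\sum_z\lambda_zz=0$, $\sum_z\lambda_zz^2=u(v-u)$ and $\sum_z|\lambda_z|=2$.
The first part of \eqref{eq:goal} follows from \eqref{eq:lagr}.

At each point, $g_{(t,z)}$ is an affine function of $(t,tz)$. So, for $j\le K$, each value of
$g_{(t,z)}^{\otimes j}$ has the form $\Phi(t,tz)$, with $\Phi$ a polynomial of degree at most $K$.
Lagrange interpolation in $t$ is exact for it, and gives
\[
\sum_k\Lambda_k'(0)\Phi(t_k,t_kz)=\partial_1\Phi(0,0)+z\,\partial_2\Phi(0,0).
\]
This is affine in $z$, so \eqref{eq:match} holds. On the other hand, $\tau_{(t,z)}$ equals
$tz^2\int\chi^2$ plus a function of $t$ alone. Hence
\begin{equation}\label{eq:gap}
\sum_a\omega_a\tau_a=u(v-u)\int\chi^2 .
\end{equation}

\paragraph{A family of partitions}
Let $J\in\{2,3\}$ and $\kappa\in[\kappa_2,d)$. Choose $b$ so large that $b^{d-\kappa}\le b^d-3$.
Put $M_k=\lceil b^{k(d-\kappa)}/(k+1)^2\rceil$. Then
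\[
M_0=1,\qquad M_{k+1}\le(b^d-3)M_k,\qquad M_k\le Cb^{k(d-\kappa)}/(k+1)^2 .
\]
Index the children of a $b$-adic cube by $\{1,\dots,b\}^d$. For $0\le k\le k_0$, we define $M_k$
\emph{active} cubes of side $b^{-k}$, starting from $\Omega$.
\begin{itemize}
\item In every active cube, the children $(1,\dots,1)$, $(2,\dots,2)$ and $(b-1,\dots,b-1)$ are
assigned to $\Omega_1$, $\Omega_2$ and $\Omega_J$ respectively.
\item If $k<k_0$, a total of $M_{k+1}$ of the remaining children become active. The others are
assigned to $\Omega_1$.
\item The active cubes of side $h=b^{-k_0}$ are $B_1,\dots,B_M$, with $M=M_{k_0}$. The central child
$F_i$ of $B_i$ may be assigned to any piece. The children still unassigned go to $\Omega_1$.
\end{itemize}
Note that $\gamma_i=1$ on $F_i$, and that $\gamma_i=0$ on the three children of $B_i$ named in the
first rule. We check $(\mathcal A4)$ and $(\mathcal A5)$ for every assignment of the $F_i$. In this
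check, the constants depend only on $d$, $b$ and $\kappa$.

Every $b$-adic cube is either active or contained in one piece, and an active cube has a child in
every piece. Given $x\in\Omega_j$ and $b^{-k}<r\le b^{-k+1}$, the $b$-adic cube of side $b^{-k}$
containing $x$ lies in $B(x,r)$ and has a child in $\Omega_j$. So $(\mathcal A4)$ holds with
$\rho=b^{-2}$.

Call the children assigned to $\Omega_2$ or $\Omega_J$ \emph{islands}. The distance between two
islands is at least the side of the smaller one. This is clear for siblings. Otherwise the larger
island is disjoint from the parent of the smaller, and an island does not touch the boundary of its
parent.

Let $r\le1/2$ and $b^{-k-1}<2r\le b^{-k}$. Let $Z$ be the $r$-neighbourhood of the active cubes of
side $b^{-k}$, which is empty if $k>k_0$. Then $\vol Z\le CM_kb^{-kd}\le Cr^\kappa$. If
$x\notin Z$, the ball $B(x,r)$ meets no island of side less than $b^{-k}$, hence at most one island.
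So $\Gamma_3(r)\subset Z$. Moreover, $\Gamma_2(r)\setminus Z$ lies within distance $r$ of the
boundaries of the islands of side at least $b^{-k}$. Its volume is at most
\[
C\sum_{j<k}M_j\,r\,b^{-j(d-1)}\le C\sum_{j<k}\frac{b^{-j\kappa}\,rb^j}{(j+1)^2}
\le C\sum_{j<k}\frac{b^{-j\kappa}(rb^j)^{\kappa_2}}{(j+1)^2}\le Cr^{\kappa_2},
\]
because $rb^j\le1$ and $\kappa_2\le\min(1,\kappa)$. Thus, for $L$ large, $(\mathcal A5)$ holds when
$(J,\kappa)=(2,\kappa_2)$ and when $(J,\kappa)=(3,\kappa_3)$.

\paragraph{End of the proof of (i)}
Write $z_i$ for the second component of $a_i$. In each of the three cases below, $(\mathcal A3)$
holds for $L$ large, $0\le m\le1$, and $\int\chi^2\ge ch^d$.
\begin{itemize}
\item \emph{$\theta=\alpha+\kappa_2$.} Take $(J,\kappa)=(2,\kappa_2)$ and
$(u,v)=(\frac12,\frac12+\eta)$. Assign $F_i$ to $\Omega_1$ if $z_i=0$, and to $\Omega_2$ otherwise.
Let $m_1=0$ and $m_2=\frac12+\eta\sum_{i:z_i=v}\gamma_i$. Then $\chi=\ind_{F_i}$,
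$u(v-u)=h^\alpha/2$ and $Mh^d\ge h^{\kappa_2}/(k_0+1)^2$.
\item \emph{$\theta=\kappa_3$.} Take $(J,\kappa)=(3,\kappa_3)$, $(u,v)=(\frac12,1)$ and
$(m_1,m_2,m_3)=(0,\frac12,1)$. Assign $F_i$ to the piece on which $m=z_i$. Then
$\chi=\ind_{F_i}$, $u(v-u)=1/4$ and $Mh^d\ge h^{\kappa_3}/(k_0+1)^2$.
\item \emph{$\theta=2\alpha$.} Use one piece and all $M=h^{-d}$ cubes of side $h$. Let
$(u,v)=(\eta,2\eta)$ and $m=\sum_iz_i\gamma_i$. Then $\chi=\gamma_i$ and $u(v-u)=h^{2\alpha}$.
\end{itemize}
In all three cases, \eqref{eq:gap} gives \eqref{eq:goal}.

\paragraph{End of the proof of (ii)}
If $\theta=2\alpha$, the last family above lies in $\mathcal P_{\rm Lip}$, with $m_1=m_2$. Let now
$\theta=\alpha+1$. Islands are no longer allowed, so we move the graph instead.

Let the $B_i$ be the $M=h^{1-d}$ cubes that meet the hyperplane $\{x_d=1/2\}$. Since $b$ is odd,
their centres lie on it. The parameters are $a_i=(t^{(i)},\zeta_i)$, where $t^{(i)}$ is a node and
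$\zeta_i\in\{0,1\}$. Set
\[
\varphi(x')=\frac12+\sum_i\zeta_i\Bigl(\frac h8-|x'-o_i'|\Bigr)_+,\qquad m_1=0,\qquad
m_2=\frac12\Bigl(1+\eta\sum_i\frac{\gamma_i}{t^{(i)}}\Bigr).
\]
These laws belong to $\mathcal P_{\rm Lip}$. Switching $\zeta_i$ from $0$ to $1$ adds to $\Omega_2$
the tent
\begin{equation}\label{eq:tent}
F_i=\{x:0\le x_d-o_{i,d}<h/8-|x'-o_i'|\}.
\end{equation}
Its volume $V_h$ is a constant multiple of $h^d$, and $\gamma_i=1$ on it.

On $B_i$ we have $fm=\frac12(f+\eta\gamma_i)\ind_{\Omega_2}$. Hence $g_{(t,\zeta)}$ is affine in
$t$, and
\[
g_{(t,1)}-g_{(t,0)}=\frac y4(t+\eta)\ind_{F_i},\qquad
\tau_{(t,1)}-\tau_{(t,0)}=\frac{V_h}4\Bigl(t+2\eta+\frac{\eta^2}t\Bigr).
\]
Take $\omega_{(t_k,\zeta)}=(2\zeta-1)\Lambda_k(-\eta)$. For $j\le K$, the difference
$g_{(t,1)}^{\otimes j}-g_{(t,0)}^{\otimes j}$ is a polynomial in $t$ of degree at most $K$ that
vanishes at $t=-\eta$. This gives \eqref{eq:match}. Moreover, by \eqref{eq:lagr},
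\[
\sum_a\omega_a\tau_a\ge\frac{V_h}4\bigl(\eta-2\eta^2(5e)^K\bigr)\ge ch^{d+\alpha},
\]
since $\eta(5e)^K\to0$. Multiplying by $M=h^{1-d}$ gives \eqref{eq:goal}. \qed

\subsection{Proof of the remaining results}

\begin{proof}[Proof of Corollary \ref{cor:sobol}]
Let $\mu=\E[Y]$. By Theorem \ref{th:main}, $(\widehat T_n,\overline Y,\overline{Y^2})$ is
asymptotically linear with the efficient influence function $(\psi,\,y-\mu,\,y^2-\E[Y^2])$. By the
delta method, $\widehat S_n$ is asymptotically linear with influence function
\[
\frac{\psi(x,y)-2\mu(y-\mu)-S^X\bigl((y-\mu)^2-\Var(Y)\bigr)}{\Var(Y)}
=\frac{(1-S^X)(y-\mu)^2-(y-m(x))^2}{\Var(Y)} .
\]
By the chain rule, this is the efficient influence function of $S^X$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:two}]
In both cases $\Gamma_3(r)$ is empty, and we take $\kappa_3=d$.

(i) We use the standard porosity argument. Let $\delta'=\delta/2$, and call a dyadic cube $R$
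\emph{interior} if $R^*$ lies in one piece. Dyadic subcubes of an interior cube are interior. Let
$Q$ be any dyadic cube of side $s$, and apply $(\mathcal A4)$ at its centre with $r=s/2$. As in
\eqref{eq:cork}, $Q$ contains an interior cube of side $\delta's$. By induction, the non-interior
cubes of side $\delta'^k$ have total volume at most $(1-\delta'^d)^k$. They cover
$\Gamma_2(\delta'^k)$. So $(\mathcal A5)$ holds with
$\kappa_2=\log(1-\delta'^d)/\log\delta'\in(0,1]$. Since $\alpha\ge d/2$, we get $\theta>d/2$.

(ii) The set $\Gamma_2(r)$ lies in $\{|x_d-\varphi(x')|\le2r\}$, so $(\mathcal A5)$ holds with
$\kappa_2=1$. Let $x\in\Omega_2$ and $r\le1$. Take an open cube of side $r/32$ in $[0,1]^{d-1}$ with
a vertex at $x'$. Multiply it by the interval $(x_d-r/16,x_d-r/32)$ if $x_d\ge r/8$, and by
$(x_d,x_d+r/32)$ otherwise. The product lies in $B(x,r)\cap\Omega_2$. The piece $\Omega_1$ is
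treated symmetrically, so $(\mathcal A4)$ holds with $\rho=1/32$. Finally,
$\min(2\alpha,\alpha+1,d)>d/2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fail}]
Let $h$ be the largest power of $1/9$ with $nh^d\le1/8$. Consider the $9$-adic cubes of side $h$
whose centre has last coordinate in $[1/3,2/3]$. There are $M'\ge h^{-d}/4\ge2n$ of them, arranged
in at most $1/h$ horizontal layers. Each carries a tent $F_i$ of volume $V_h$, as in
\eqref{eq:tent}. For the layer at height $s$, let the $\zeta_i$ be independent and uniform on
$\{0,1\}$, and put
\[
m=\frac12\Bigl(\ind_{x_d<s}+\sum_{i\text{ in the layer}}\zeta_i\ind_{F_i}\Bigr).
\]
This defines a prior on $\mathcal P_0$.

(i) Fix any layer. Conditioning on the other observations, as in \eqref{eq:product}, gives
$T-\E[T_n]=n^{-1}\sum_j\E\|m_{n,j}-m\|_2^2$. A given tent $F_i$ contains no observation with
probability at least $7/8$. On that event, $\zeta_i$ remains uniform given the data. So the prior
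average of $\E\int_{F_i}(m_{n,j}-m)^2$ is at least $cV_h$. Summing over the $h^{1-d}$ tents of the
layer gives at least $ch\ge cn^{-1/d}$.

(ii) The $M'$ functions $\ind_{F_i}$ are orthogonal, with squared norm $V_h$. By Bessel's
inequality, $\sum_i\dist(\ind_{F_i},\mathcal V)^2\ge(M'-n)V_h\ge c$. Some layer contributes at least
$ch$ to this sum. For that layer, the prior average of $\dist(m,\mathcal V)^2$ is at least one
sixteenth of its contribution.
\end{proof}

\end{document}
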